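# THE ACCURACY OF MAJORIZING PROBABILITY MEASURES, IN PARTICULAR FOR STOCHASTIC PROGRAMS WITH MANY INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

The expectation of an order preserving function with values in $[0,1]$ can be bracketed by discrete measures that lie below and above the given one in the stochastic order. For the coordinatewise order and $N$ independent atomless random variables, we show that the least worst-case width attainable with $L$ nodes is $(1+o(1))(2\Phi(t)-1)$ as $N\to\infty$, uniformly in $L$. Here $\Phi$ is the normal distribution function and $t=(2\pi N/e)^{1/2}L^{-1/N}$. The same formula holds for the best deterministic method that uses $L$ function values, which closes a gap of order $N^2$ between the known bounds. For nondegenerate normal data and any closed, convex, pointed cone with interior, we determine the coefficient of $L^{-1/N}$, as $L\to\infty$, within a factor $1+O(N^{-1}\log N)$.

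*Key words:* Stochastic Optimization, Majorizing Probability Measures, Guaranteed Bounds, Monotone Functions, Lattice Coverings.

## 1. Introduction

We are concerned with guaranteed bounds for the problem

$$\text{minimize } E\{f(x,\xi)\} \text{ over } x\in X, \tag{1.1}$$

where $\xi$ has distribution $P$ on $\mathbb R^N$ and $f(x,\cdot)$ is only known to be bounded and order preserving. Monotonicity is common in stochastic programs with recourse. The function

$$f(x,\xi)=cx+\inf\{qy \mid Wy\ge h-Tx,\ y\in Y\},\qquad \xi=(q,h),\quad Y\subset\mathbb R^{n_2}_+, \tag{1.2}$$

is nondecreasing in every component of $\xi$. So is the indicator of the event that it exceeds a given level. If both $q$ and $h$ are random, or if $Y$ involves integrality restrictions, (1.2) is in general neither convex nor concave in $\xi$.

Birge and Wets [1, Section 7], following earlier work of Wets, bound such expectations by replacing $\xi$ with discrete random vectors that precede and follow it in the order induced by a cone. For later developments see [6] and the survey [7]. They pose the problem of the best such approximation with a given number of atoms, for one random variable and the $L^1$ distance between distribution functions. For a nonseparable integrand they suggest passing first to a separable approximation. We ask what majorizing measures can achieve, in the worst case, without separability.

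Throughout, $N\ge2$, and a *cone* $C\subset\mathbb R^N$ is closed, convex, pointed and has nonempty interior. We write $y\preceq z$ if $z-y\in C$. Let $\mathcal F$ be the class of measurable order preserving functions $f:\mathbb R^N\to[0,1]$. We adjoin to $\mathbb R^N$ a least element $\bot$ and a greatest element $\top$, and set $f(\bot)=0$, $f(\top)=1$.

A *majorizing pair with $L$ nodes* consists of random elements $\xi^-\preceq\xi\preceq\xi^+$, where $\xi^-$ and $\xi^+$ take their values in $S\cup\{\bot,\top\}$ for a set $S\subset\mathbb R^N$ of at most $L$ points. Then

$$E f(\xi^-)\le E f(\xi)\le E f(\xi^+)\qquad\text{for all } f\in\mathcal F. \tag{1.3}$$

The *width* of the pair is $\sup_{f\in\mathcal F}[Ef(\xi^+)-Ef(\xi^-)]$, and $w(L)$ is the infimum of the widths. If $f(x,\cdot)\in\mathcal F$ for every $x$, the two discrete versions of (1.1) enclose its optimal value, and their optimal values differ by at most the width. We may therefore drop the decision variable.

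We compare $w(L)$ with what any deterministic method can do. Such a method evaluates $f$ at $L$ points, chosen adaptively, and returns an interval that must contain $Ef(\xi)$ whenever $f\in\mathcal F$. Let $\underline w(L)$ be the infimum, over all methods, of the worst-case length of this interval. By (1.3), $\underline w(L)\le w(L)$.

Put $D(t)=2\Phi(t)-1$. Suppose $C=\mathbb R^N_+$ and the components of $\xi$ are independent and atomless. Our main result, Theorem 5.2, is that $w(L)$ and $\underline w(L)$ are both equal to

$$\Big(1+O\Big(\frac{\log N}{\sqrt N}\Big)\Big)\,D\Big(\sqrt{\frac{2\pi N}{e}}\;L^{-1/N}\Big) \tag{1.4}$$

for all $N$ and $L$. Here and below, the constants in $O(\cdot)$, and those denoted by $c,c',c_1$, are absolute. The number of evaluations required for a width $\varepsilon\le\frac12$ is consequently

$$\bigg((1+o(1))\,\frac{\sqrt{2\pi N/e}}{D^{-1}(\varepsilon)}\bigg)^{N},\qquad N\to\infty. \tag{1.5}$$

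For the uniform distribution on the cube, $\frac12\underline w(L)$ is the minimal error of integration for monotone functions. Papageorgiou [9] proved that

$$cN^{-1}L^{-1/N}\le\underline w(L)\le c'NL^{-1/N}. \tag{1.6}$$

Hinrichs, Novak and Woźniakowski [3] noted the ratio $N^2$ between these bounds. They showed that a width $\varepsilon$ requires $L\ge(1-\varepsilon)2^N$; see also [5]. We know of no improvement in the order of these estimates. By (1.4) and (1.5), the correct factor in (1.6) is $\sqrt N$ as long as $\sqrt NL^{-1/N}\le1$, and the cost of a fixed width is superexponential. The scale $\sqrt N$ is familiar from the randomized approximation of monotone functions [2, 5]. Monte Carlo integration is of course far cheaper than (1.5), but its intervals hold only with high probability.

We begin with a lower bound for normal data that is valid for every cone (Section 2). Rectangular grids with suitably unequal probabilities attain the right order (Section 3). The right constant comes from rounding to a lattice by a nearly uniform step in a cap of the cone (Section 4). These constructions are combined for independent data in Section 5, and for normal data and arbitrary cones in Section 6.

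## 2. A lower bound valid for every cone

In Sections 2 to 4, $P$ is the standard normal distribution. Its density is $\varphi$, the one-dimensional density is $\varphi_1$, and $\zeta$ is a standard normal vector in $\mathbb R^N$. We write $|\cdot|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$, and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$. By Stirling's formula, $\omega_n\le(2\pi e/n)^{n/2}$, and the logarithms of the two sides differ by $O(\log(n+1))$. The function $D$ is increasing and concave on $[0,\infty)$, with $D(0)=0$ and $D'(0)=\sqrt{2/\pi}$.

The cone enters through a single number.

**2.1. Lemma.** *Among unit vectors there is a $\theta$ that minimizes the volume of the cap $K=\{u\in C\mid\theta\cdot u\le1\}$. This cap is a convex body, its centroid is $b=\frac N{N+1}\theta$, and $(N+1)b-K\subset C$.*

**Proof.** The cap has finite volume exactly when it is bounded, that is, when $\theta\cdot u>0$ on $C\setminus\{0\}$. These $\theta$ form a nonempty open set. For every $\theta$,
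$$N!\operatorname{vol}K=\int_Ce^{-\theta\cdot u}\,du,$$
which is the characteristic function of the dual cone in the sense of Koszul and Vinberg [12]. It is lower semicontinuous by Fatou's lemma, so the minimum on the sphere is attained.

At the minimizer its gradient, $-(N+1)!\int_Ku\,du$, is parallel to $\theta$. The section of $C$ at height $\theta\cdot u=s$ has $(N-1)$-dimensional volume $Ns^{N-1}\operatorname{vol}K$, so $\theta\cdot b=N/(N+1)$. Finally, the centroid of any convex body satisfies $b-K\subset N(K-b)$ [11]. Hence $(N+1)b-K\subset NK\subset C$. □

From now on $\theta$ and $K$ are as in Lemma 2.1, and

$$V=V_C=\operatorname{vol}K,\qquad \tau=\sqrt{2\pi e}\,(LV)^{-1/N}. \tag{2.2}$$

The next proof uses the two extreme monotone interpolants of a test function, as does [3], where the test function is the indicator of half the cube. We take a steep ramp in normal coordinates instead, and estimate the undecided region one section at a time.

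**2.3. Theorem.** *Let $\zeta'$ be standard normal in $\mathbb R^{N-1}$, and put*
$$Z=(2\pi e)^{-1/2}\big(N^{-2}\omega_{N-1}|\zeta'|^{N-1}\big)^{1/N}.$$
*Then for every cone and every $L\ge1$,*

$$\underline w(L)\ge(1-1/N)\,E\,D(\tau Z). \tag{2.4}$$

**Proof.** Put $a=1/N$, and let $f_0(z)$ be $\frac12+\theta\cdot z/a$, truncated to $[0,1]$. Then $f_0\in\mathcal F$. Let $S$ be the set of points at which a given method evaluates $f_0$, and define
$$f^+(z)=\min\big(\{1\}\cup\{f_0(y)\mid y\in S,\ z\preceq y\}\big),$$
$$f^-(z)=\max\big(\{0\}\cup\{f_0(y)\mid y\in S,\ y\preceq z\}\big).$$
Both functions belong to $\mathcal F$ and agree with $f_0$ on $S$. The method returns the same interval for all three, so its length is at least $E(f^+-f^-)(\zeta)$.

For $|\sigma|<a/2$ let
$$A^-_\sigma=\bigcup_{y\in S,\ \theta\cdot y\le\sigma}(y-C),\qquad A^+_\sigma=\bigcup_{y\in S,\ \theta\cdot y>\sigma}(y+C).$$
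These are the sets $\{f^+\le\frac12+\sigma/a\}$ and $\{f^->\frac12+\sigma/a\}$. They lie in $\{\theta\cdot z\le\sigma\}$ and $\{\theta\cdot z>\sigma\}$ respectively. Integrating over the levels gives

$$E(f^+-f^-)(\zeta)=\frac1a\int_{-a/2}^{a/2}\Big(P\big[\{\theta\cdot z\le\sigma\}\setminus A^-_\sigma\big]+P\big[\{\theta\cdot z>\sigma\}\setminus A^+_\sigma\big]\Big)\,d\sigma. \tag{2.5}$$

Fix $s>0$ and consider the section of $A^-_\sigma$ by the hyperplane $\theta\cdot z=\sigma-s$. A node $y$ contributes to it only if $\sigma-s\le\theta\cdot y\le\sigma$, and then it contributes a volume of at most $NVs^{N-1}$. For each node this happens for a set of $\sigma$ of length at most $s$. The volume of the section, averaged over $\sigma$, is therefore at most $LN^2Vs^N$.

The largest standard normal measure of a set of volume $v$ in $\mathbb R^{N-1}$ is that of a centered ball, namely
$$H(v)=\Pr[\omega_{N-1}|\zeta'|^{N-1}\le v].$$
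The function $H$ is increasing and concave, because the density decreases with the radius. Also $\varphi_1(\sigma-s)\ge\varphi_1(s+a/2)$. By Fubini's theorem and Jensen's inequality, the average of the first term in (2.5) is at least
$$\int_0^\infty\varphi_1(s+a/2)\,\big[1-H(LN^2Vs^N)\big]\,ds=E\int_0^{\tau Z}\varphi_1(s+a/2)\,ds.$$
The same bound holds for the second term.

The ratio $\varphi_1(s+a/2)/\varphi_1(s)$ decreases in $s$. So the ratio of the integrals of these two functions over $[0,T]$ is at least its limit as $T\to\infty$, which is $2(1-\Phi(a/2))\ge1-a$. This yields (2.4). □

The function $f_0$ does not depend on the method, and $S$ was arbitrary. Thus (2.4) also applies to methods with random nodes, provided their intervals are always valid.

**2.6. Corollary.** *There are numbers $\beta_N\ge c>0$, depending only on $N$, with $\beta_N=1-O(N^{-1/2})$, such that $\underline w(L)\ge\beta_ND(\tau)$ for every cone and every $L$. Moreover,*
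$$\liminf_{L\to\infty}L^{1/N}\underline w(L)\ge\Big(1-O\Big(\frac{\log N}N\Big)\Big)\,2\sqrt e\;V^{-1/N}.$$

**Proof.** The logarithm of a chi-square variable with $n$ degrees of freedom has mean $\log n+O(1/n)$ and variance $O(1/n)$. With Stirling's formula this gives $E\log Z=O(N^{-1}\log N)$ and $\operatorname{Var}\log Z=O(N^{-1})$.

By concavity, $D(\tau Z)\ge\min(1,Z)D(\tau)$. Take $\beta_N=(1-1/N)E\min(1,Z)$. These numbers are positive, and $\min(1,Z)\ge1-|\log Z|$ shows that $\beta_N=1-O(N^{-1/2})$.

For the last assertion, divide (2.4) by $\tau$ and apply Fatou's lemma. Then use $EZ\ge\exp E\log Z$ and $\sqrt{2/\pi}\,\sqrt{2\pi e}=2\sqrt e$. □

**2.7. Application.** *The coordinatewise order.* For $C=\mathbb R^N_+$, the cap determined by $\theta>0$ has volume $1/(N!\prod_i\theta_i)$. The minimizer is $\theta=N^{-1/2}(1,\dots,1)$. Thus $K$ is the simplex with vertices $0$ and $\sqrt Ne^i$, where the $e^i$ are the unit coordinate vectors, and $V=N^{N/2}/N!$. By Stirling's formula,

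$$t\le\tau\le\big(1+O(N^{-1}\log N)\big)\,t,\qquad\text{where } t=\sqrt{2\pi N/e}\;L^{-1/N}. \tag{2.8}$$

## 3. Majorizing measures on rectangular grids

We shall cut $\varphi$ into pieces and treat them separately. Let $p\ge0$ be integrable. A *bracket* for $p$ is a pair of finitely supported measures $\mu^-,\mu^+$ on $\mathbb R^N\cup\{\bot,\top\}$, obtained from $p(z)\,dz$ by transition probabilities that move mass downward and upward respectively. Its *nodes* are the atoms in $\mathbb R^N$. Its *gap* is the total variation distance
$$d(\mu^+,\mu^-)=\tfrac12\sum_y|\mu^+(y)-\mu^-(y)|.$$

The two measures have equal mass, so $\int f\,d\mu^+-\int f\,d\mu^-$ is at most the gap for all $f\in\mathcal F$. Hence $w(L)$ is at most the gap of any bracket for $\varphi$ with at most $L$ nodes. Brackets can be added, and both the gap and the number of nodes are subadditive. This includes countable sums with finite total mass and finitely many nodes in all.

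The weights in the next result come from the principal eigenvector of a path. They are the discrete form of the well-known squared cosine density, which minimizes Fisher information on an interval.

**3.1. Proposition.** *If $C=\mathbb R^N_+$, then $w(L)\le\pi\sqrt N\,L^{-1/N}$ for all $L\ge1$.*

**Proof.** Let $k=\lfloor L^{1/N}\rfloor+1$. Cut each axis at $-\infty=z_0<z_1<\dots<z_k=+\infty$ so that the $j$th interval has probability
$$\alpha_j=\frac2{k+1}\sin^2\frac{\pi j}{k+1},\qquad j=1,\dots,k.$$
Move the mass of each cell to its upper corner to obtain $\mu^+$, and to its lower corner to obtain $\mu^-$.

Both are product measures. The Hellinger affinity of their factors is
$$\sum_{j=1}^{k-1}\sqrt{\alpha_j\alpha_{j+1}}=\cos\frac\pi{k+1}.$$
Affinities multiply, and two probability measures with affinity $A$ are at distance at most $\sqrt{1-A^2}$. Hence
$$d(\mu^+,\mu^-)\le\Big(1-\cos^{2N}\frac\pi{k+1}\Big)^{1/2}\le\sqrt N\sin\frac\pi{k+1}\le\pi\sqrt N\,L^{-1/N}.$$

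Corners with a coordinate $+\infty$ carry no mass under $\mu^-$, so moving their $\mu^+$-mass to $\top$ leaves the distance unchanged. Corners with a coordinate $-\infty$ are treated symmetrically. There remain $(k-1)^N\le L$ nodes. □

**3.2. Implementation.** For independent components with other distributions, one cuts the axes at the quantiles of orders $\alpha_1+\dots+\alpha_j$. The unequal probabilities matter. With $\alpha_j=1/k$ the gap would be $1-(1-1/k)^N$, which for $k\ge N$ is of order $N/k$ rather than $\sqrt N/k$.

Grids will also take care of the tail of $\varphi$. For $R\ge0$ put
$$r_R(z)=\min\{\varphi(z),\varphi(Re^1)\}.$$
If $R<R'$, the slice $r_R-r_{R'}$ is nonnegative and Lipschitz, and it vanishes outside $B_{R'}$. Almost everywhere its gradient equals $-z\varphi(z)$ on the shell $R<|z|<R'$ and zero elsewhere. Note that $r_0=\varphi$.

**3.3. Lemma.** *For every cone there is a number $A_C$, equal to $\sqrt N$ for $\mathbb R^N_+$, with the following property. If $R=\sqrt N+\rho$ with $\rho\ge0$, and $\lambda>0$, then $r_R$ has a bracket with at most $\lambda$ nodes and gap at most*
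$$cA_C\,\lambda^{-1/N}R^2e^{-\rho^2/2}.$$
*Moreover, $\int|\nabla r_R|\le cRe^{-\rho^2/2}$.*

**Proof.** We first show that any Lipschitz $p\ge0$ vanishing outside a ball $B_{R'}$ has a bracket with at most $\lambda$ nodes and gap at most

$$A_C\,R'\lambda^{-1/N}\int|\nabla p|. \tag{3.4}$$

Suppose $C=\mathbb R^N_+$. Divide $[-R',R']^N$ into $k^N$ equal cubes, where $k=\lfloor\lambda^{1/N}\rfloor+1$. Their side is $h\le2R'\lambda^{-1/N}$. Move the mass to upper and lower corners. The two cells that feed a given corner differ by the translation $h\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. So the gap is at most
$$\tfrac12\int|p(z+h\mathbf 1)-p(z)|\,dz\le\tfrac12h\sqrt N\int|\nabla p|.$$
As in Proposition 3.1, the boundary corners can be replaced by $\top$ and $\bot$, leaving $(k-1)^N\le\lambda$ nodes.

A general cone contains $G\,\mathbb R^N_+$ for some invertible matrix $G$. A change of variables then gives (3.4) with $A_C=\sqrt N\,\|G\|\,\|G^{-1}\|$.

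Now write $r_R=\sum_{j\ge1}p_j$ with $p_j=r_{R+j-1}-r_{R+j}$. The concentration inequality $\Pr[|\zeta|>\sqrt N+u]\le e^{-u^2/2}$ gives
$$\int|\nabla p_j|\le(R+j)\,e^{-\rho^2/2}e^{-(j-1)^2/2}.$$
Summing over $j$ proves the last assertion. For the first, apply (3.4) to $p_j$, with $R'=R+j$ and with $2^{-j}\lambda$ in place of $\lambda$, and add the brackets. The series $\sum_j2^j(1+j)^2e^{-(j-1)^2/2}$ converges. □

## 4. Majorizing measures on lattices

Let $\Lambda$ be a lattice with covolume $v$, and let $M\subset C$ be compact. Let $k\ge0$ be a Borel function that vanishes outside $M$ and satisfies
$$\sum_{y\in\Lambda}k(u+y)=1\qquad\text{for all }u.$$
A random vector $U$ with density $k/v$ will be called a *rounding step* with covolume $v$ and range $M$. If $s>0$ and $z\in C$, then $s(U+z)$ is again a rounding step, with covolume $s^Nv$ and range $s(M+z)$.

For an integrable function $p$ and any random vector $U$, put

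$$\Delta(p,U)=\tfrac12\int|Ep(y-U)-Ep(y+U)|\,dy. \tag{4.1}$$

This is a seminorm in $p$. If $U$ is independent of $\zeta$, then $\Delta(\varphi,U)$ is the total variation distance between the laws of $\zeta+U$ and $\zeta-U$. Integration along segments shows that, for Lipschitz $p$ and any coupling of $U$ and $U'$,

$$\Delta(p,U)\le E|U|\int|\nabla p|,\qquad|\Delta(\varphi,U)-\Delta(\varphi,U')|\le E|U-U'|. \tag{4.2}$$

The second inequality uses $\int|u\cdot\nabla\varphi|=\sqrt{2/\pi}\,|u|$.

**4.3. Proposition.** *Let $U$ be a rounding step with covolume $v$ and range $M$. Let $p\ge0$ be integrable and vanish outside $B_R$. Then $p$ has a bracket with gap at most $\Delta(p,U)$ and with at most $2\operatorname{vol}(B_R+M-M)/v$ nodes.*

**Proof.** Let $\Lambda'$ be a translate of $\Lambda$. Move the point $z$ up to $y\in\Lambda'$ with probability $k(y-z)$, and down to $y\in\Lambda'$ with probability $k(z-y)$. Each family of probabilities sums to one, and the moves respect the order because $M\subset C$. The resulting weights are
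$$\mu^+(y)=v\,Ep(y-U),\qquad\mu^-(y)=v\,Ep(y+U).$$
The average of the gap over all translates $\Lambda'$ is $\Delta(p,U)$, so some translate does at least as well.

Since $M+\Lambda=\mathbb R^N$, the set $M$ contains a Borel fundamental domain $\Pi$ of $\Lambda$. The atoms $y$ of $\mu^+$ lie in $B_R+M$. The sets $y-\Pi$ are disjoint, have volume $v$, and lie in $B_R+M-M$. The atoms of $\mu^-$ are counted in the same way, using the sets $y+\Pi$. □

We next need a rounding step that is nearly uniform on the cap $K$. We use the Minkowski–Hlawka theorem [4] in the following form. *If $N\ge2$, $F$ is continuous with compact support in $\mathbb R^N$, and $v,\varepsilon>0$, then some lattice $\Lambda$ with covolume $v$ satisfies*
$$\sum_{y\in\Lambda\setminus\{0\}}F(y)\le v^{-1}\int F+\varepsilon.$$
Completing a partial covering by enlarging the body is a classical device, see Rogers [10]. Stronger forms of uniformity for lattice coverings are studied in [8].

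**4.4. Proposition.** *For $0<\eta\le\frac14$ there is a rounding step with covolume $\eta^2V$ and range $2K$ whose law is within total variation distance $\eta$ of the uniform distribution on $K$.*

**Proof.** Put $v=\eta^2V$ and $m=V/v=\eta^{-2}$. Apply the Minkowski–Hlawka theorem with $\varepsilon=V$ to $F(y)=\operatorname{vol}(K\cap(K+y))$, for which $F(0)=V$ and $\int F=V^2$.

On the torus $\mathbb R^N/\Lambda$, with its uniform probability measure, consider $n(u)=\sum_{y\in\Lambda}1_K(u+y)$. Its mean is $m$, and its second moment is
$$v^{-1}\sum_{y\in\Lambda}F(y)\le m^2+2m.$$
By Chebyshev's inequality, $n$ vanishes with probability at most $2/m<\frac12$. So the image of $K$ fills more than half of the torus, and it meets the image of $u-K$ for every $u$. Hence $K+K=2K$ covers the torus and contains a Borel fundamental domain $\Pi$.

Define
$$k=\frac{1_K}{\max(n,m)}+\Big(1-\frac nm\Big)_+1_\Pi.$$
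This function vanishes outside $2K$, and its translates by $\Lambda$ sum to one. The uniform density on $K$ is $1_K/(mv)$, and $k-1_K/m\le(1-n/m)_+1_\Pi$. The total variation distance is therefore at most the mean of $(1-n/m)_+$ on the torus. That mean is half the mean of $|1-n/m|$, so it is at most $\frac12\sqrt{2/m}\le\eta$. □

## 5. The independent case

In this section $C=\mathbb R^N_+$, and $K$ and $\theta$ are those of Application 2.7. A uniform point of $K$ has length about $\sqrt2$, while its mean has length about $1$. The next lemma shows that, to leading order, only the mean contributes to the gap.

**5.1. Lemma.** *If $U_0$ is uniform on $K$, then for every $s>0$,*
$$\Delta(\varphi,sU_0)\le D(s)+(2s+16s^2)/\sqrt N.$$

**Proof.** Let $X_1,\dots,X_{N+1}$ be independent exponential variables with mean one, and let $T$ be their sum. We may take $U_0=\sqrt N\,(X_1,\dots,X_N)/T$, and this vector is independent of $T$. Put
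$$U_1=(T/N)\,U_0=N^{-1/2}(X_1,\dots,X_N).$$
Since $E|U_0|^2\le2$ and $E(T/N-1)^2\le2/N$, we have $E|U_1-U_0|\le2/\sqrt N$. By (4.2), replacing $U_0$ with $U_1$ changes $\Delta$ by at most $2s/\sqrt N$.

The distance between the laws of $\zeta+s\theta$ and $\zeta-s\theta$ is $D(s)$. By the triangle inequality and symmetry, it remains to show that the laws of $\zeta+s(U_1-\theta)$ and $\zeta$ are at distance at most $8s^2/\sqrt N$.

Both are product laws. Put $\delta=s/\sqrt N$ and $Y=\delta(X_1-1)$, so that $EY=0$, $EY^2=\delta^2$ and $EY^4=9\delta^4$. The density $g$ of $\zeta_1+Y$ relative to the law of $\zeta_1$ satisfies
$$g-1=E\,m_Y,\qquad m_a(z)=e^{az-a^2/2}-1-az.$$
We take norms with respect to the normal law on $\mathbb R$. Then
$$\|m_a\|_2^2=e^{a^2}-1-a^2\le a^4\quad\text{if }|a|\le1,\qquad\|m_a\|_1\le2+|a|\le3a^4\quad\text{if }|a|>1.$$
Splitting the expectation at $|Y|=1$ gives $g-1=g_1+g_2$, with $\|g_1\|_2\le\delta^2$ and $\|g_2\|_1\le27\delta^4$. Pointwise,
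$$(\sqrt g-1)^2\le\min\{(g-1)^2,|g-1|\}\le4g_1^2+2|g_2|.$$
Hence the squared Hellinger distance $\|\sqrt g-1\|_2^2$ is at most $58\delta^4$.

Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. The distance in question is thus at most $\sqrt{58N}\,\delta^2\le8s^2/\sqrt N$. □

**5.2. Theorem.** *Suppose $C=\mathbb R^N_+$ and the components of $\xi$ are independent and atomless. Let $t=\sqrt{2\pi N/e}\,L^{-1/N}$. Then for all $N\ge2$ and $L\ge1$,*

$$\Big(1-\frac c{\sqrt N}\Big)D(t)\le\underline w(L)\le w(L)\le\Big(1+\frac{c\log N}{\sqrt N}\Big)D(t), \tag{5.3}$$

*and, with $c'>0$,*

$$c'\min\{1,\sqrt N\,L^{-1/N}\}\le\underline w(L)\le w(L)\le\min\{1,\pi\sqrt N\,L^{-1/N}\}. \tag{5.4}$$

*The upper bounds also hold if the components have atoms.*

**Proof.** (i) *Reduction to normal data.* Let $F_i$ be the distribution function of $\xi_i$. The map with components $F_i^{-1}\circ\Phi$, where $F_i^{-1}$ is the quantile function, preserves the order and carries $\zeta$ to a copy of $\xi$. It carries a majorizing pair for $\zeta$ to one for $\xi$, with no more nodes and no greater width.

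Conversely, suppose the $F_i$ are continuous. Extend $f\in\mathcal F$ to $[-\infty,\infty]^N$ by the value $0$ if some coordinate is $-\infty$, and by the value $1$ at the remaining infinite points. The extension is order preserving. So
$$\tilde f(z)=f\big(\Phi^{-1}(F_1(z_1)),\dots,\Phi^{-1}(F_N(z_N))\big)$$
belongs to $\mathcal F$, and $E\tilde f(\xi)=Ef(\zeta)$. Each value of $\tilde f$ requires at most one value of $f$. Any method for $\xi$ therefore yields a method for $\zeta$ that is at least as good. We may assume that $\xi=\zeta$.

(ii) *The lower bounds and the easy ranges.* Corollary 2.6, (2.8) and the inequality $D(t)\ge D(1)\min(1,t)$ give both lower bounds. Proposition 3.1 and the trivial bound $w(L)\le1$ complete (5.4).

For bounded $N$, the upper bound in (5.3) follows from (5.4). If $t\ge\sqrt{\log N}$, it follows from $w(L)\le1$ and $D(t)\ge1-e^{-t^2/2}\ge1-N^{-1/2}$. So let $N$ be large and $t<\sqrt{\log N}$.

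(iii) *The construction.* Put
$$R=\sqrt N+2\sqrt{\log N},\qquad s=\big(1+c_1N^{-1/2}\log N\big)\,t,$$
where $c_1$ is chosen below and $N$ is so large that $s\le2t$. By Lemma 3.3, the tail $r_R$ has a bracket with at most $L/2$ nodes and gap $O(t/N)$. The same lemma gives $\int|\nabla r_R|=O(N^{-3/2})$.

Let $U$ be the rounding step of Proposition 4.4 with $\eta=1/N$. Apply Proposition 4.3 to $p=\varphi-r_R$ and the step $sU$, and add the two brackets.

(iv) *The number of nodes.* Let $m(A)$ be the mean of the support function of a convex body $A$ over the unit sphere. Urysohn's inequality [11] states that $\operatorname{vol}A\le\omega_Nm(A)^N$. We have
$$m(K)=\sqrt N\,\frac{E\max(0,\zeta_1,\dots,\zeta_N)}{E|\zeta|}=O(\sqrt{\log N}),$$
and $m(B_R+2sK-2sK)=R+4s\,m(K)$. By (2.2), the number of nodes used for $p$ is at most

$$\frac{2N^2\omega_N\,(R+4s\,m(K))^N}{s^NV}\le\frac L2\bigg[(4N^2)^{1/N}\cdot\frac\tau t\cdot\frac{R+4s\,m(K)}{\sqrt N}\cdot\frac ts\bigg]^N. \tag{5.5}$$

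By (2.8) and $s\le2\sqrt{\log N}$, the product of the first three factors in the square bracket is $1+O(N^{-1/2}\log N)$, with a constant independent of $c_1$. Fix $c_1$ so that the square bracket is at most one. There are then at most $L$ nodes in all.

(v) *The gap.* Since $|U|\le2\sqrt N$, (4.2) gives $\Delta(r_R,sU)=O(s/N)$. We can couple $U$ with a uniform point $U_0$ of $K$ so that they differ with probability at most $1/N$. Then $E|U-U_0|\le3/\sqrt N$. By (4.2) and Lemma 5.1,

$$w(L)\le\Delta(\varphi,sU)+\Delta(r_R,sU)+O(t/N)\le D(s)+O\big((t+t^2)/\sqrt N\big). \tag{5.6}$$

By concavity, $D(s)\le(s/t)D(t)$. Since $t<\sqrt{\log N}$, we also have $t+t^2=O(\log N)\,D(t)$. Thus (5.6) implies the upper bound in (5.3). □

**5.7. Corollary.** *Suppose $C=\mathbb R^N_+$ and the components of $\xi$ are independent and atomless. Let $L(\varepsilon)$ be the least $L$ with $w(L)\le\varepsilon$. Then, as $N\to\infty$, uniformly for $0<\varepsilon\le\frac12$,*
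$$L(\varepsilon)^{1/N}=\Big(1+O\Big(\frac{\log N}{\sqrt N}\Big)\Big)\frac{\sqrt{2\pi N/e}}{\Phi^{-1}\big((1+\varepsilon)/2\big)}.$$
*The same formula holds with $\underline w$ in place of $w$.*

**Proof.** For $\varepsilon\le\frac12$ and $|\delta|\le\frac12$ we have $D^{-1}((1+\delta)\varepsilon)=(1+O(\delta))D^{-1}(\varepsilon)$. Use this to solve (5.3) for $t$. Rounding $L$ up to an integer changes $L^{1/N}$ by a factor of at most $2^{1/N}$. □

## 6. Normal data and arbitrary cones

We return to the general orders of [1, Proposition 7.2]. A normal vector with nonsingular covariance matrix $\Sigma$ is reduced to a standard one by replacing $C$ with $\Sigma^{-1/2}C$. The next result shows that, for large $L$, the minimal cap determines the attainable width up to a factor that tends to one with the dimension.

**6.1. Theorem.** *Let $\xi$ be standard normal in $\mathbb R^N$, $N\ge2$, and let $C$ be any cone. Then*
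$$\Big(1-\frac{c\log N}N\Big)\frac{2\sqrt e}{V_C^{1/N}}\le\liminf_{L\to\infty}L^{1/N}\underline w(L)\le\limsup_{L\to\infty}L^{1/N}w(L)\le\Big(1+\frac{c\log N}N\Big)\frac{2\sqrt e}{V_C^{1/N}},$$
*where $c$ depends on neither $N$ nor $C$.*

**Proof.** The lower bound is contained in Corollary 2.6. For the upper bound, take the step $U$ of Proposition 4.4 with $\eta=N^{-2}$. The cap may be very wide, so we first make the mean of the step exactly parallel to $\theta$.

Coupling $U$ with a uniform point of $K$ shows that $EU=b+\eta'(u-u')$, where $0\le\eta'\le\eta$, $u\in2K$ and $u'\in K$. By Lemma 2.1, the vector
$$z=\eta'\big(2(N+1)b-u+u'\big)$$
belongs to $C$. Hence $U'=U+z$ is a rounding step with covolume $V/N^4$ and range $M=z+2K$. Its mean is
$$EU'=\big(1+2\eta'(N+1)\big)b=\kappa\theta,\qquad0<\kappa\le1+2/N.$$

Fix an integer $J\ge N$, and write
$$\varphi=\sum_{j=1}^Jp_j+r_{\sqrt J},\qquad p_j=r_{\sqrt{j-1}}-r_{\sqrt j}.$$
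Allot $L_j=L/(2j(j+1))$ nodes to $p_j$, and apply Proposition 4.3 with the step $s_jU'$, where
$$s_j=\sqrt j\,\Big(\frac{3N^4\omega_N}{VL_j}\Big)^{1/N}.$$
As $L\to\infty$ we have $s_j\to0$, so the bound on the number of nodes is $(\frac23+o(1))L_j$. It is eventually at most $L_j$ for every $j\le J$.

Since $p_j$ is Lipschitz with compact support and $U'$ is bounded, dominated convergence gives
$$s_j^{-1}\Delta(p_j,s_jU')\to\kappa\int|\theta\cdot\nabla p_j|=\kappa\,E\big\{|\theta\cdot\zeta|;\ j-1<|\zeta|^2\le j\big\}.$$

For $r_{\sqrt J}$ use Lemma 3.3 with $\lambda=L/2$. Its gap, multiplied by $L^{1/N}$, is bounded by a quantity that does not depend on $L$ and tends to zero as $J\to\infty$.

On the $j$th shell, $j+1<|\zeta|^2+2$. Adding the brackets, and letting first $L$ and then $J$ tend to infinity, we obtain

$$\limsup_{L\to\infty}L^{1/N}w(L)\le\kappa\Big(\frac{6N^4\omega_N}V\Big)^{1/N}E\big\{|\theta\cdot\zeta|\,(|\zeta|^2+2)^{1/2+2/N}\big\}. \tag{6.2}$$

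Under the probability measure with density $\sqrt{\pi/2}\,|\theta\cdot z|\,\varphi(z)$, the mean of $|z|^2$ is $N+1$. For $N\ge4$, Jensen's inequality bounds the expectation in (6.2) by $\sqrt{2/\pi}\,(N+3)^{1/2+2/N}$. Together with $\omega_N^{1/N}\le\sqrt{2\pi e/N}$, this gives the assertion. For $N=2,3$ the expectation is an absolute constant, which is absorbed in $c$. □

**6.3. Application.** *Correlated data and the coordinatewise order.* Let $\xi$ be normal with nonsingular covariance matrix $\Sigma$. For the cone $\Sigma^{-1/2}\mathbb R^N_+$, the substitution $a=\Sigma^{-1/2}\theta$ gives
$$V^{-1}=N!\,(\det\Sigma)^{1/2}\max\Big\{\prod_ia_i\ \Big|\ a\ge0,\ a^{\mathsf T}\Sigma a\le1\Big\}.$$
The coefficient in Theorem 6.1 is thus found by maximizing the concave function $\sum_i\log a_i$ over an ellipsoid.

Suppose the components have unit variances and a common correlation $\varrho$, with $0<\varrho<1$, as when they share one random factor. By symmetry the maximum is attained at $a_i=[N(1+(N-1)\varrho)]^{-1/2}$. Also $\det\Sigma=(1-\varrho)^{N-1}(1+(N-1)\varrho)$. For fixed $\varrho$ it follows that
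$$\lim_{N\to\infty}2\sqrt e\;V^{-1/N}=2\sqrt{\frac{1-\varrho}{e\varrho}}.$$
For independent components the coefficient is asymptotic to $2\sqrt{N/e}$. A common factor therefore removes the growth of the coefficient with the dimension, although the rate remains $L^{-1/N}$.

**6.4. Implementation.** The nodes and weights constructed here depend only on $P$, $C$ and $L$, so one pair serves for all decisions $x$ in (1.1). The lattice in Proposition 4.4 comes from an existence theorem, and we give no efficient procedure for finding it or for computing the weights. For independent atomless data and the coordinatewise order, the explicit grid of Proposition 3.1 is within an absolute factor of the optimal width, for every $N$ and $L$.

The lower bounds concern methods whose validity rests only on the order and the range of the integrand. In the independent case, a guaranteed bound at substantially less than the cost (1.5) must use further structure, such as convexity or separability.
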